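# Hybrid search for small gradients of differentiable functions: randomization is worth exactly one dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** The hybrid spectral gradient method of La Cruz and Noguera joins gradient steps to a random search, and its convergence theorem assumes a continuous gradient. We study what is possible when the objective function on $\mathbb R^n$ has bounded level sets and is only differentiable. At each step, the methods considered choose a compact set and receive all local information about the function along it. For $n\ge2$, every randomized method whose sets have upper box dimension less than $n-1$ fails on some Lipschitz, everywhere differentiable function: with probability one, the gradient has norm greater than 1 at every point ever examined. This covers the hybrid method with any parameters and, for $n\ge3$, methods with exact line searches. Deterministic methods fail whenever their sets have dimension less than $n$. Both thresholds are sharp. In particular, exact minimization on random hyperplanes drives the gradient to zero almost surely.

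**Keywords** Unconstrained minimization · Hybrid methods · Stationary points · Lower bounds · Denjoy–Clarkson property

**Mathematics Subject Classification** 90C26 · 90C60 · 26B05

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f$ has bounded level sets and is Fréchet differentiable at every point. The gradient need not be continuous. Since it vanishes at the solutions of (1), the stopping test $\|\nabla f(x)\|\le\varepsilon$ can always be satisfied. We ask which methods eventually satisfy it.

The Hybrid Spectral Gradient (HSG) method of La Cruz and Noguera [12] takes a step $z_k=x_k-\lambda_k\nabla f(x_k)$ and then runs a genetic algorithm from a random population in a box around $z_k$. Theorem 2.1 of [12] states that $\nabla f(x_k)\to0$ when $f$ is continuously differentiable and a suitable level set is compact. Its authors point out that genetic algorithms need no regularity, and they propose less regular models as a research topic.

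There is a reason to hope that the random population makes continuity of the gradient unnecessary. By the theorem of Denjoy and Clarkson [3,4], the set $\{|f'|<\varepsilon\}$ of a differentiable function of one variable is empty or has positive measure. Random sampling therefore finds it.

Our purpose is to determine how far this observation extends. We allow a method to examine a whole compact set at each step, for example by minimizing $f$ exactly on it, and we give it unlimited time. The table shows whether some such method finds arbitrarily small gradients for every $f$ in (1). Dimension means upper box dimension.

| Sets examined | Deterministic methods | Randomized methods |
|---|---|---|
| dimension $<n-1$ (for $n\ge2$) | no | no (Theorem 4.1) |
| dimension $<n$ | no (Theorem 4.2) | yes, with pieces of hyperplanes (Theorem 2.1) |
| dimension $\le n$ | yes, by minimizing on growing boxes | yes |

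The negative entries hold even for Lipschitz functions. In particular, for $n\ge2$, no modification of HSG based on local evaluations at points extends the theorem of [12] to all differentiable functions.

Known lower bounds for stationarity mostly fix a budget of evaluations and then choose a function that defeats it. This is the case for Lipschitz gradients [1,7] and for nonsmooth Lipschitz functions [9–11,17]. Here a single function without kinks defeats the method forever. We know of no earlier result of this kind for arbitrary randomized methods.

The closest work is in real analysis. Buczolich [2] showed that the Denjoy–Clarkson theorem fails in the plane. Malý and Zelený [13] recast his construction as a game of points and lines. Deville and Matheron [5] treated that game by slicing convex sets, and obtained differentiable functions with stationary points whose gradient has norm 1 almost everywhere. Zelený [16] constructed, for each $n\ge2$, a differentiable function for which $\{\|\nabla f\|<1\}$ is nonempty and has Hausdorff dimension one. Conversely, a nonempty set of this form projects onto a set of positive length on every line [6].

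These examples defeat sampling from a density, but an adaptive method can aim at a null set. To hide the small gradients from such a method, we confine them to a *closed* set that locally has lower box dimension at most one and zero-dimensional sections (Theorem 3.1). This strengthens the statement of [16]. The construction uses the game of [5,13] in a finite form, which we prove.

Section 2 defines the methods and gives the positive result. Section 3 constructs the function, and Sect. 4 derives the lower bounds. Section 5 contains closing comments.

## 2 Search methods

We first describe the class of methods, then the random hyperplane algorithm, and then its convergence. We write $\|\cdot\|$ for the Euclidean norm and $x^i$ for the coordinates of $x$.

### 2.1 Methods with local information

Let $\mathcal D$ be the set of differentiable functions on $\mathbb R^n$ with bounded level sets. For a bounded set $E$, let $N(E,\omega)$ be the least number of cubes of side $\omega$ that cover $E$. The upper and lower box dimensions of $E$ are the upper and lower limits of $\log N(E,\omega)/\log(1/\omega)$ as $\omega\to0$. We denote the upper one by $\dim E$.

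**Definition 2.1** A *deterministic method* assigns to each $f\in\mathcal D$ nonempty compact sets $E_1(f),E_2(f),\dots$ such that

$$E_k(\tilde f)=E_k(f)\quad\text{whenever }\tilde f=f\text{ on a neighborhood of }E_1(f)\cup\dots\cup E_{k-1}(f).\tag{2}$$

In particular, $E_1$ does not depend on $f$. A *randomized method* is a deterministic method that depends on a random seed. Its sets are required to be jointly measurable in the seed and in $f$, for locally uniform convergence on $\mathcal D$ and the Hausdorff metric on compact sets.

**Remark 1**

(i) When the $E_k$ are points, this is the local oracle model of [14]. The method may use values and all existing derivatives. Iterates and outputs are counted among the points examined.

(ii) HSG, with any starting point and parameters, is a randomized method whose sets are points.

(iii) Put $\psi(x)=\sqrt{1+\|x\|^2}$. Our lower bounds involve only functions with $0\le f-\psi\le1$. The minimizers of such a function on an affine subspace $S$ lie in the compact set $\{x\in S:\psi(x)\le\min_S\psi+1\}$, which does not depend on $f$. Exact minimization on $S$ is therefore covered, and counts as examining a set of the same dimension as $S$.

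### 2.2 The random hyperplane algorithm

Write $x=(s,y)\in\mathbb R\times\mathbb R^{n-1}$. The following hybrid applies a Gaussian mutation to the first coordinate and minimizes over the others.

**Algorithm 1 (Random Hyperplane Search)** Choose $x_0=(s_0,y_0)$. For $k=1,2,\dots$:

1. Draw $s_k$, independently of the past, from the normal distribution with mean $s_0$ and variance 1.
2. Let $w_k$ be any minimizer of $f$ on $E_k=\{(s_k,y):\|y-y_0\|_\infty\le k\}$.
3. Let $x_k$ minimize $f+\|\nabla f\|$ among $w_1,\dots,w_k$.

For $n=1$, step 2 is a single evaluation. For $n=2$, it is an exact line search.

### 2.3 Convergence analysis

We need a Denjoy–Clarkson theorem for the minimum value in step 2, which may fail to be differentiable in $s$. The proof adapts the classical category argument.

Call $p$ a *supergradient* of $h$ at $s$ if $h(s')\le h(s)+p(s'-s)+o(|s'-s|)$. Equivalently, $D^+h(s)\le p\le D_-h(s)$, where $D^+$ and $D_-$ are the upper right and lower left Dini derivatives.

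**Proposition 2.1** *Let $h$ be continuous on an open interval $I$, have a supergradient at every point, and attain its minimum. For each $\varepsilon>0$, the Borel set*

$$S=\{s\in I: D^+h(s)>-\varepsilon,\ D_-h(s)<\varepsilon\}$$

*has positive measure.*

*Proof* Both Dini derivatives vanish at a local minimizer, so $S$ contains all local minimizers. Suppose that $S$ is null, and let $T$ be its closure in $I$. For rational $c$ and integer $k\ge1$, consider the set of $s\in T$ such that

$$h(s')\le h(s)+c(s'-s)+\tfrac\varepsilon2|s'-s|\quad\text{for all }s'\in I\text{ with }|s'-s|<1/k.$$

These sets are closed in $T$ and cover it. By Baire's theorem, one of them contains $T\cap J$ for some open interval $J\subset I$ of length less than $1/k$ that contains a point $\bar s\in S$. After a reflection we may assume $c\ge0$. Then

$$h(b)-h(s)\ge-\tfrac\varepsilon2(b-s)\quad\text{for }b\in T\cap J,\ s\in J,\ s<b.\tag{3}$$

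We claim that $D_-h\ge-\varepsilon/2$ on $J'=J\cap(-\infty,\bar s]$. On $T$ this follows from (3). Let $s\in J'\setminus T$, let $b$ be the first point of $T$ to its right, and suppose that $D_-h(s)<0$. Then $D^+h(s)<0$ as well. If $D_-h(s')>0$ for some $s'\in(s,b)$, then $h$ has a local minimizer in $(s,s')$, which is impossible. So $D_-h\le0$ on $[s,b)$. These points are outside $S$, and hence $D^+h\le-\varepsilon$ on $[s,b)$. It follows that $h(b)-h(s)\le-\varepsilon(b-s)$, contrary to (3). This proves the claim.

Thus $h(s)+\varepsilon s/2$ is nondecreasing on $J'$. At almost every point of $J'$, the derivative $h'$ exists, is at least $-\varepsilon/2$, and lies outside $(-\varepsilon,\varepsilon)$. So $h'\ge\varepsilon$ almost everywhere on $J'$. The increment of a nondecreasing function is at least the integral of its derivative, which gives $h(\bar s)-h(s)\ge\varepsilon(\bar s-s)$ on $J'$. This contradicts $\bar s\in S$. □

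**Theorem 2.1** *Let $f$ be differentiable, and assume that $\Omega_0=\{x:f(x)\le f(x_0)+\eta\}$ is compact for some $\eta>0$. With probability one, Algorithm 1 satisfies*

$$\lim_{k\to\infty}\nabla f(x_k)=0\qquad\text{and}\qquad\lim_{k\to\infty}f(x_k)=\min f.$$

*Proof* Choose a compact box $Y$ with $\Omega_0\subset\mathbb R\times\operatorname{int}Y$. The function $h(s)=\min_{y\in Y}f(s,y)$ is continuous. Fix $\varepsilon\in(0,\eta)$, and let $I$ be an open interval around a minimizer of $h$ on which $h<\min f+\varepsilon$.

Let $s\in I$, and let $w=(s,y)$ minimize $f$ on $\{s\}\times Y'$, where $Y'$ is a compact box containing $Y$. Then $w\in\Omega_0$. Hence $f(w)=h(s)$ and $\nabla f(w)=(\partial_1f(w),0)$. Since $h\le f(\cdot,y)$, the number $\partial_1f(w)$ is a supergradient of $h$ at $s$.

Proposition 2.1 applies, so almost surely $s_k\in S$ infinitely often. For large such $k$ we have $f(w_k)+\|\nabla f(w_k)\|<\min f+2\varepsilon$. Letting $\varepsilon\to0$ along a sequence gives $f(x_k)+\|\nabla f(x_k)\|\to\min f$ almost surely, and both limits follow. □

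## 3 A function with few small gradients

We build a function of two variables as a sum of oscillations at finer and finer scales, and then pass to $\mathbb R^n$. Throughout, $0<\beta<1/4$, $\delta_m=2^{-m}\beta$ and $D=[-1,1]^2$. A line is *vertical* if the first coordinate is constant on it.

### 3.1 Moves of the gradient

Each oscillation will move the gradient along a line. We choose the lines so that steps of full length soon lead out of $D$, while every sequence of steps that stays in $D$ converges. Call an affine function $\ell$ on $\mathbb R^2$ *admissible* if $\partial_1\ell>0$.

**Proposition 3.1** *Given an admissible $\ell$ and $\theta,\delta>0$, there are $\theta'>0$ and a finite list of admissible functions $\ell_1,\dots,\ell_M$ such that:*

(a) *if $a\in D$ and $\ell(a)\ge0$, then $\ell_k(a)\ge0$ for some $k$;*

(b) *if $a\in D$ and $\ell_k(a)\ge-\theta'$ for some $k$, then $\ell(a)\ge-\theta$;*

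(c) *for each $k$, the set $\{a\in D:\ell_k(a)\ge-\theta',\ \ell_i(a)<0\text{ for all }i<k\}$ has diameter less than $\delta$.*

*Proof* Choose $0<\kappa<\min\{\theta/4,\partial_1\ell/2\}$ and $0<\theta'<\min\{\theta/4,\kappa\delta^2/12\}$. Put $q(a)=\ell(a)+\kappa\|a\|^2$. In $D\cap\{q\ge0\}$ take points $c_1,\dots,c_M$ such that each $a$ in this set has a *neighbor* $c_i$ with $\|a-c_i\|\max_D\|\nabla q\|\le\theta'$. Order them so that $q(c_1)\ge\dots\ge q(c_M)$. The functions

$$\ell_k(a)=\nabla q(c_k)^T(a-c_k)+\theta'=q(a)-q(c_k)-\kappa\|a-c_k\|^2+\theta'$$

are admissible. A neighbor $c_i$ of $a$ satisfies $\ell_i(a)\ge0$, which gives (a). If $\ell_k(a)\ge-\theta'$, then $q(a)\ge-2\theta'$, so $\ell(a)\ge-2\theta'-2\kappa\ge-\theta$. This gives (b).

Let $a$ belong to the set in (c). We have $q(a)\le q(c_k)+\theta'$: this is clear if $q(a)<0$, and otherwise a neighbor $c_i$ of $a$ has $i\ge k$. Therefore $\kappa\|a-c_k\|^2\le3\theta'$, which gives (c). □

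Start with $\ell_\emptyset(a)=a^1$ and $\theta_\emptyset=\beta$. Applying Proposition 3.1 recursively, we obtain a tree of pairs $(\ell_w,\theta_w)$ indexed by words $w$. The words of length $m$ are produced with $\delta=\delta_m$. Let $N_m$ be their number, and order them lexicographically. Define

$$D_m=\{a\in D:\ell_w(a)\ge0\text{ for some word }w\text{ of length }m\}.$$

By (a) and (b), $0\in D_m\subset D_{m+1}\subset\{a^1\ge-\beta\}$.

For $m\ge1$ and $a\in D_m$, let $w_m(a)$ be the first word of length $m$ with $\ell_w(a)\ge0$. Let $t_m(a)$ be the normalized gradient of that $\ell_w$, and let $v_m(a)$ be its rotation by a right angle. An *$m$-move* is a step

$$a\mapsto a'=a+\tau v_m(a),\qquad a\in D_m,\quad|\tau|\le\delta_m.$$

It is *full* if $|\tau|=\delta_m$.

**Proposition 3.2** *An $m$-move that ends in $D$ ends in $D_m$, and there can be at most $N_m$ consecutive full $m$-moves. If $a_j\mapsto a_{j+1}$ is an $m_j$-move for every $j$, where $m_j$ is nondecreasing and tends to infinity, then $\{a_j\}$ converges.*

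*Proof* A move preserves the value of $\ell_{w_m(a)}$. So if $a'\in D$, then $a'\in D_m$ and $w_m(a')\le w_m(a)$. By (c), the inequality is strict for a full move. This proves the first two assertions.

For the last one, fix $m\ge1$. When $m_j\ge m$, let $u_j$ be the prefix of length $m$ of $w_{m_j}(a_j)$. By (a), the prefix of length $l$ of $w_{l+1}(a)$ is at most $w_l(a)$ for every $a\in D_l$. Together with the preceding paragraph, this shows that $u_j$ is nonincreasing. It is therefore eventually equal to some word $u$.

For these $j$, repeated use of (b) gives $\ell_u(a_j)\ge-\theta_u$. Repeated use of (a) gives $\ell_{u'}(a_j)<0$ for every earlier sibling $u'$ of $u$. By (c), a tail of the sequence has diameter less than $\delta_m$. □

### 3.2 The planar function

The next proposition realizes the moves of one level by a smooth function. It uses the rhombic perturbations familiar from convex integration. Arranging them in Whitney decompositions keeps the exceptional set very small in every vertical strip.

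**Proposition 3.3** *Let $Q$ be an open square with sides of slopes $\pm1$, let $m\ge1$ and $a\in D_m$, and put $\delta=\delta_m$. For every small $\omega>0$ there is $u\in C_c^\infty(Q)$ with the following properties. To each $x\in Q$ corresponds a sequence of $m$-moves $a=b_0,\dots,b_l$, with $l\ge1$, such that:*

(a) $0\le u(x)\le2\delta\operatorname{dist}(x,\partial Q)$;

(b) $\|\nabla u(x)-(b_l-a)\|\le\delta$;

(c) *for each $z\in\mathbb R^2$ there is an $i$ with $|u(x+z)-u(x)-(b_i-a)^Tz|\le5\delta\|z\|$.*

*Moreover:*

(d) *in any vertical strip of width $\omega$, the points $x$ with $b_l\in D$ can be covered by $C(\log(1/\omega))^{N_m}$ squares of side $\omega$, where $C$ is independent of $\omega$ and of the strip.*

*Proof* **Construction.** Fix $\zeta\in(0,1/N_m]$ smaller than the first coordinates of the finitely many vectors $t_m(b)$. We define open convex polygons, called *pieces*, each with a label. Generation 0 consists of $Q$ with label $a$. Pieces with labels outside $D$ are not subdivided.

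Let $P$ be a piece with label $b\in D_m$. Put $t=t_m(b)$, $v=v_m(b)$ and $\nu(x)=|v^Tx|+\zeta|t^Tx|$. The balls of the norm $\nu$ are rhombi. In the coordinates $(v\pm\zeta t)^Tx$ they are squares, so we may speak of dyadic rhombi. Take the maximal open dyadic rhombi $R$ with $\operatorname{dist}(R,\mathbb R^2\setminus P)\ge4\operatorname{diam}R$. They are disjoint, their closures cover $P$, and maximality gives

$$4\operatorname{diam}R\le\operatorname{dist}(x,\partial P)\le10\operatorname{diam}R\quad\text{for }x\in\overline R.\tag{4}$$

Keep only those of diameter at least $\omega$. For a kept rhombus $R=\{x:\nu(x-c)<r\}$, put

$$u_R(x)=\delta\max\{r-\nu(x-c),0\}.$$

The diagonal parallel to $t$ divides $R$ into two triangles. Almost everywhere on one of them $\nabla u_R$ is within $\zeta\delta$ of $\delta v$, and on the other it is within $\zeta\delta$ of $-\delta v$. These triangles are pieces of the next generation, with labels $b+\delta v$ and $b-\delta v$. Their sides have directions $t$ and $t\pm\zeta v$, which are not vertical.

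By Proposition 3.2, only generations $0,\dots,N_m-1$ can be subdivided. Let $U_i$ be the sum of the $u_R$ created in the pieces of generation $i$. It is $2\delta$-Lipschitz. Let $\tilde U_i$ be its convolution with a smooth probability density supported in the disc of radius $\omega$, and set $u=\sum_i\tilde U_i$.

**Proof of (a).** On a piece $P$ of generation $i$,

$$\sum_{j\ge i}U_j(x)\le\delta\operatorname{dist}(x,\partial P).$$

This follows by backward induction and (4): in a rhombus $R$, the first term is at most $2\delta\operatorname{diam}R$ and the others total at most $\delta\operatorname{diam}R$. The sum vanishes at points of $P$ within $4\omega$ of $\partial P$, and outside the pieces of generation $i$.

Call $\{x\in P:\operatorname{dist}(x,\partial P)>\omega\}$ the *core* of $P$. It is convex. The function $\sum_{j\ge i}\tilde U_j$ is supported at points of generation-$i$ pieces at distance at least $3\omega$ from their boundaries. Since $d+\omega\le2(d-\omega)$ for $d\ge3\omega$, on the core of such a piece $P$ we have

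$$0\le\sum_{j\ge i}\tilde U_j(x)\le2\delta\,(\operatorname{dist}(x,\partial P)-\omega).\tag{5}$$

The case $i=0$ gives (a) and the compact support.

**Proof of (b).** Let $P_0=Q$, and let $P_1\supset\dots\supset P_k$ be the later pieces whose cores contain $x$. Let $b_0,\dots,b_k$ be their labels. For $i<k$, the vector $\nabla\tilde U_i(x)$ is within $\zeta\delta$ of $b_{i+1}-b_i$. For $i>k$ it vanishes.

If $b_k\notin D$, it also vanishes for $i=k$, and we take $l=k$. Otherwise $\nabla\tilde U_k(x)$ is within $\zeta\delta$ of $\tau v_m(b_k)$ for some $|\tau|\le\delta$. We then take $l=k+1$ and $b_l=b_k+\tau v_m(b_k)$. In both cases the total error is at most $N_m\zeta\delta\le\delta$.

**Proof of (c).** Let $i\le k$ be the largest index for which the core of $P_i$ contains $x+z$, and put $i=0$ if there is none. By convexity of the cores, the terms $\tilde U_j$ with $j<i$ contribute $(b_i-a)^Tz$ to the increment, with error at most $\delta\|z\|$. The term $\tilde U_i$ contributes at most $2\delta\|z\|$ in absolute value. No core of generation $i+1$ contains both $x$ and $x+z$. By (5), the sum of the remaining terms therefore lies in $[0,2\delta\|z\|]$ at both points.

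**Proof of (d).** If $b_l\in D$, then $b_k\in D$, and $x$ lies in the closure of a maximal rhombus of $P_k$. If that rhombus was discarded, (4) puts $x$ within $10\omega$ of $\partial P_k$. If it was kept, $x$ is within $\omega$ of the boundary of one of its triangles. So $x$ is within $10\omega$ of a side of some piece.

The sides have finitely many directions, none vertical. Hence each side accounts for $O(1)$ squares in the strip. It remains to count the pieces within $11\omega$ of the central line of the strip.

A kept rhombus of $P$ with diameter $d$ that comes this close lies within $12d$ of the line and within $10d$ of $\partial P$. That region has area $O(d^2)$, so there are $O(1)$ such rhombi of each dyadic size. There are $O(\log(1/\omega))$ sizes. The parent of a piece close to the line is also close to it, so induction over the generations gives (d). □

**Proposition 3.4** *There are a bounded, Lipschitz, differentiable function $g\ge0$ on $\mathbb R^2$, a closed set $\Sigma$, and numbers $\omega_m\to0$ such that:*

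(a) *$\partial_1g\ge-4\beta$ everywhere, and $\max\{\partial_1g,|\partial_2g|\}\ge1-2\beta$ outside $\Sigma$;*

(b) *if $I$ is an interval of length $\omega_m$ and $\rho\ge1$, then $\Sigma\cap(I\times[-\rho,\rho])$ can be covered by $\rho\,\omega_m^{-1/m}$ squares of the form $I\times I'$.*

*Proof* **Construction.** We use nested grids of closed squares with sides of slopes $\pm1$. The squares of grid $m$ have diameter $d_m$. All choices are periodic with respect to the first grid, so only finitely many are made at each level. Every square of the first grid is *active* and has label 0.

Given grid $m$, apply Proposition 3.3 to the interior and label of each active square, with a common $\omega=\omega_m<1/m$. Let $u_m$ be the sum of the resulting functions, and put $g_m=u_1+\dots+u_m$. Choose $d_{m+1}\le\min\{\omega_m,d_m/2\}$ so small that $\nabla u_m$ and $\nabla g_m$ vary by at most $\delta_m$ over distances up to $d_{m+1}$.

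To each square of grid $m+1$ inside an active square, attach the sequence of moves of its center. Its label is the last term of that sequence. It is active if this label is in $D$, in which case the label is in $D_m\subset D_{m+1}$.

Let $\Sigma$ be the intersection over $m$ of the unions of the active squares, and let $g=\sum_mu_m$. By Proposition 3.3(a),

$$0\le g-g_m\le2\delta_md_{m+1}.\tag{6}$$

Each point of $\Sigma$ is within $\omega_m$ of a center whose sequence of $m$-moves ends in $D$. Proposition 3.3(d) therefore bounds the covering number in (b) by $C_m\rho(\log(1/\omega_m))^{N_m}$, with $C_m$ independent of $\omega_m$. Taking $\omega_m$ small enough gives (b).

Now fix $x$ and nested grid squares $Q_1\supset Q_2\supset\cdots$ that contain it. Write $a_m$ for the label of $Q_m$, when it has one. If $Q_m$ is active, then

$$\|\nabla u_m(x)-(a_{m+1}-a_m)\|\le2\delta_m.\tag{7}$$

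**Points outside $\Sigma$.** Near such a point $x$ the sum defining $g$ is finite, so $g$ is smooth there. Let $Q_{m+1}$ be the first inactive square. Each $u_j$ with $j>m$ has support disjoint from $Q_{m+1}$. Hence (7) gives $\|\nabla g(x)-a_{m+1}\|\le2\beta$. The label $a_{m+1}$ lies outside $D$ and within $\delta_m$ of $D_m$. So $a_{m+1}^1\ge-2\beta$ and $\max\{a_{m+1}^1,|a_{m+1}^2|\}>1$. This proves (a) at $x$.

**Points of $\Sigma$.** By König's lemma, the $Q_m$ can all be chosen active. The attached sequences join into one infinite sequence of moves, which converges by Proposition 3.2. By (7), $\nabla g_m(x)$ converges to a vector $p$ within $2\beta$ of $\lim a_m$. In particular $p^1\ge-3\beta$.

Let $\Delta_m$ be the diameter of the sequence attached to $Q_{m+1}$, so that $\Delta_m\to0$. We claim that for all $z$,

$$|u_m(x+z)-u_m(x)|\le(\Delta_m+8\delta_m)\|z\|.\tag{8}$$

Replacing $x$ by the center of $Q_{m+1}$ changes the increment by at most $\delta_m\|z\|$. At the center, the summand belonging to $Q_m$ contributes at most $(\Delta_m+5\delta_m)\|z\|$, by Proposition 3.3(c). The other summands contribute at most $2\delta_m\|z\|$, by Proposition 3.3(a). This proves (8).

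For $m\ge2$ and $d_{m+1}<\|z\|\le d_m$, write $g=g_{m-1}+u_m+(g-g_m)$. The choice of $d_m$, together with (6) and (8), gives

$$|g(x+z)-g(x)-\nabla g_{m-1}(x)^Tz|\le(\delta_{m-1}+\Delta_m+10\delta_m)\|z\|.$$

Thus $g$ is differentiable at $x$, with gradient $p$.

In both cases $\nabla g(x)$ is within $3\beta$ of $D$, so $g$ is Lipschitz. □

### 3.3 The function of $n$ variables

**Theorem 3.1** *For every $n\ge1$ there are a Lipschitz, differentiable function $F:\mathbb R^n\to[0,1/2]$ and a closed set $K$ such that:*

(a) *$\partial_1F\ge-1$ everywhere, and $\max\{\partial_1F,|\partial_2F|,\dots,|\partial_nF|\}\ge4$ outside $K$;*

(b) *bounded parts of $K$ have lower box dimension at most 1, and nonempty bounded parts of each section $K^s=K\cap\{x^1=s\}$ have lower box dimension 0;*

(c) *if $E$ is compact and $\dim E<n-1$, then $E\cap(K+\sigma)=\emptyset$ for almost every $\sigma\in\mathbb R^n$;*

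(d) *if $E$ is compact and $\dim E<n$, then $\{x^1:x\in K,\ x+\sigma\in E\}$ is null in $\mathbb R$ for almost every $\sigma\in\mathbb R^n$.*

*Proof* For $n=1$, take $F=0$ and $K=\mathbb R$, which satisfy (a) and (b). For $n\ge2$, take $\beta=1/(20n)$ and

$$F(x)=5\lambda\sum_{i=2}^ng(x^1/\lambda,x^i/\lambda),\qquad K=\{x:(x^1,x^i)\in\lambda\Sigma\text{ for }i=2,\dots,n\},$$

with $\lambda>0$ so small that $F\le1/2$. Then $\partial_1F\ge-20\beta(n-1)\ge-1$. If $(x^1,x^i)\notin\lambda\Sigma$, then either $|\partial_iF(x)|\ge5(1-2\beta)\ge4$, or $\partial_1F(x)\ge5(1-4\beta n)=4$. This proves (a).

By Proposition 3.4(b), in a bounded region the part of $K$ with $x^1$ in an interval of length $\lambda\omega_m$ is covered by $O(\omega_m^{-(n-1)/m})$ cubes of side $\lambda\omega_m$. The region meets $O(1/\omega_m)$ consecutive such slabs. The constants do not depend on $m$, so (b) follows.

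For bounded sets $E$ and $B$, the difference set $E-B$ is covered by cubes of total volume $(2\omega)^nN(E,\omega)N(B,\omega)$. It is therefore null when $\dim E$ and the lower box dimension of $B$ have sum less than $n$. Under the hypothesis of (c), this shows that $E-K$ is null, as required.

Under the hypothesis of (d), it shows that $E-K^s$ is null for every $s$. Fubini's theorem, applied to the closed set $\{(s,\sigma):\sigma\in E-K^s\}$, gives (d). □

## 4 Lower bounds

We now hide the position of $K$. The functions used in this section have the form

$$f=V\circ\Phi^{-1}+\psi.\tag{9}$$

Here $V:\mathbb R^n\to[0,1]$ is Lipschitz and differentiable, and $\Phi$ is a $C^1$ map with $\|D\Phi-I\|\le1/2$. Such a map is a diffeomorphism of $\mathbb R^n$ with Lipschitz inverse. Hence $f\in\mathcal D$, $f$ is Lipschitz, and $0\le f-\psi\le1$. Since $\|D\Phi\|\le3/2$ and $\|\nabla\psi\|<1$,

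$$\|\nabla V(x)\|\ge3\quad\Longrightarrow\quad\|\nabla f(\Phi(x))\|>1.\tag{10}$$

If two pairs $(V,\Phi)$ agree on an open set $U$, their functions (9) agree on the open set $\Phi(U)$.

An *$r$-cutoff* of a closed set is a smooth function $\chi:\mathbb R^n\to[0,1]$ with bounded gradient that equals 1 within distance $r$ of the set and 0 at distance $2r$ or more. It exists by mollification. We write $L(\chi)=1+\sup\|\nabla\chi\|$.

### 4.1 Randomized methods

**Theorem 4.1** *Let $n\ge2$. There is a random function $f$ of the form (9) with the following property. For every randomized method whose sets all satisfy $\dim E_k<n-1$, with probability one,*

$$\|\nabla f(x)\|>1\quad\text{for all }x\in\bigcup_{k\ge1}E_k(f).\tag{11}$$

*Consequently, for each such method there is a fixed Lipschitz function $f\in\mathcal D$ for which (11) holds almost surely.*

*Proof* Let $\chi_j$ be a $2^{-j}$-cutoff of $K$, for $j\ge1$. Let $\xi_j$ be uniformly distributed in the ball of radius $2^{-j-1}/L(\chi_j)$ about the origin. These vectors are independent of one another and of the seed. Define

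$$\Phi_m(x)=x+\sum_{j\le m}\chi_j(x)\xi_j,\qquad\Phi=\lim_m\Phi_m,\qquad\sigma=\sum_j\xi_j.$$

Let $f_m$ and $f$ be given by (9), with $V=F$ and the maps $\Phi_m$ and $\Phi$. Note that $\Phi(K)=K+\sigma$.

The set $E_k(f_m)$ is determined by the seed and $\xi_1,\dots,\xi_m$. Conditionally on these, $\sigma$ has a density. By Theorem 3.1(c), with probability one,

$$E_k(f_m)\cap(K+\sigma)=\emptyset\quad\text{for all }k\text{ and }m.\tag{12}$$

Assume (12). We show by induction that every $E_k(f)$ misses $K+\sigma$. If the sets before $E_k(f)$ do so, then

$$A=\Phi^{-1}\big(E_1(f)\cup\dots\cup E_{k-1}(f)\big)$$

is compact and disjoint from the closed set $K$. For large $m$ we have $\Phi_m=\Phi$ near $A$, so $f_m=f$ near $\Phi(A)$. By (2), $E_k(f)=E_k(f_m)$, and this set misses $K+\sigma$ by (12).

Theorem 3.1(a) and (10) now give (11). The last assertion follows by applying Fubini's theorem to the event (12). □

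**Corollary 4.1** *For $n\ge2$ and any starting point and parameters of HSG, there is a Lipschitz, differentiable function with compact level sets on which, almost surely, every iterate, trial point and individual has gradient norm greater than 1. For $n\ge3$ this remains true if HSG is also allowed exact minimization on arbitrary affine subspaces of dimension at most $n-2$.*

*Proof* Combine Theorem 4.1 with Remark 1. □

### 4.2 Deterministic methods

A hyperplane may cross $K$, but after a small translation it does so only at a null set of values of $x^1$. We raise $\partial_1F$ at those values. To preserve differentiability we use bumps in the manner of Zahorski [15] and of Katznelson and Stromberg [8].

**Proposition 4.1** *Let $Z\subset\mathbb R$ be compact and null, and let $\varepsilon>0$. There is a continuous $p:\mathbb R\to[0,1]$, equal to 1 near $Z$, such that $\int p\le\varepsilon$ and the mean of $p$ on any bounded interval containing a point $s$ is at most $p(s)+\varepsilon$.*

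*Proof* If $Z$ is empty, take $p=0$. Otherwise fix an integer $M\ge2/\varepsilon$. Choose successively $r_i$-cutoffs $\varphi_i$ of $Z$, for $i=1,\dots,M$, such that

$$\int\varphi_1\le\varepsilon,\qquad r_{i+1}\le r_i/4,\qquad\int\varphi_{i+1}\le\frac{r_i}{2M}.$$

This is possible because $Z$ is compact and null. Then $\varphi_1\ge\dots\ge\varphi_M$. Put $p=\frac1M\sum_i\varphi_i$.

Given $s$, let $i$ be the number of these functions that equal 1 at $s$. Then $p(s)\ge i/M$, and we are done if $i\ge M-1$. Otherwise $\operatorname{dist}(s,Z)>r_{i+1}$. An interval that contains $s$ and meets the support of $\varphi_{i+2}$ has length at least $r_{i+1}/2$. So the mean of $\varphi_{i+2}$ on any interval containing $s$ is at most $1/M$. Since $p\le(i+1)/M+\varphi_{i+2}$, the mean of $p$ is at most $p(s)+2/M$. □

**Theorem 4.2** *Let $n\ge1$. For every deterministic method whose sets all satisfy $\dim E_k<n$, there is a Lipschitz function $f\in\mathcal D$ of the form (9) for which (11) holds.*

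*Proof* **Construction.** Start with $K_0=K$, $\Phi_0=\mathrm{id}$, $W_0=0$, $P_0=0$, $\sigma_0=0$ and $r_0=1$. Let $f_k$ denote the function (9) built from $F+W_k$ and $\Phi_k$. Before stage $k$, the compact set

$$A_{k-1}=\Phi_{k-1}^{-1}(E_1\cup\dots\cup E_{k-1})$$

will be disjoint from the closed set $K_{k-1}\subset K$. Stage $k$ is as follows.

1. Put $E_k=E_k(f_{k-1})$.
2. Choose $r_k>0$ with $2r_k<\min\{r_{k-1},\operatorname{dist}(A_{k-1},K_{k-1})\}$. Let $\chi_k$ be an $r_k$-cutoff of $K_{k-1}$, and put $\varepsilon_k=2^{-k}/(10L(\chi_k))$.
3. By Theorem 3.1(d), choose $\xi_k$ with $\|\xi_k\|\le\varepsilon_k$ such that, for $\sigma_k=\sigma_{k-1}+\xi_k$, the compact set $Z_k=\{x^1:x\in K,\ x+\sigma_k\in E_k\}$ is null.
4. Let $p_k$ be given by Proposition 4.1 for $Z_k$ and $\varepsilon_k$. Put
$$P_k=P_{k-1}+(1-P_{k-1})p_k,\qquad H_k(s)=\int_{-\infty}^s(P_k-P_{k-1}).$$
5. Put $\Phi_k=\Phi_{k-1}+\chi_k\xi_k$ and $W_k(x)=W_{k-1}(x)+5\chi_k(x)H_k(x^1)$. Let $K_k$ consist of the $x\in K_{k-1}$ with $x^1\notin\operatorname{int}\{p_k=1\}$.

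The support of $\chi_k$ misses $A_{k-1}$ and, for $k\ge2$, lies in the interior of $\{\chi_{k-1}=1\}$. On $K_{k-1}$ the map $\Phi_k$ is translation by $\sigma_k$. Therefore $A_k=A_{k-1}\cup\Phi_k^{-1}(E_k)$ misses $K_k$, and the construction continues.

Since $0\le H_k\le\varepsilon_k$, the vector $\nabla W_k(x)$ is within $1/2$ of $\alpha_k(x)e_1$, where $e_1$ is the first coordinate vector and

$$\alpha_k(x)=5\sum_{j\le k}\chi_j(x)(P_j-P_{j-1})(x^1)\in[0,5].\tag{13}$$

So $W=\lim W_k$ is Lipschitz, with values in $[0,1/2]$. Also $\Phi=\lim\Phi_k$ is $C^1$, with $\|D\Phi-I\|\le1/2$.

**Differentiability of $W$.** Let $P=\lim P_k=1-\prod_j(1-p_j)$ and $H=\sum_kH_k$, so that $H$ is an indefinite integral of $P$. We first show that $H'(s)=P(s)$ for every $s$.

Consider the means of $P$ on intervals that contain $s$ and shrink to it. Their lower limit is at least $P(s)$, because $P\ge P_k$ and each $P_k$ is continuous. If $\sum_jp_j(s)=\infty$, then $P(s)=1$, and the upper limit is at most $P(s)$. Otherwise the inequality $P\le P_k+\sum_{j>k}p_j$ bounds the upper limit by

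$$P(s)+\sum_{j>k}(p_j(s)+\varepsilon_j),$$

which tends to $P(s)$ as $k\to\infty$. Thus $H'=P$.

If $x$ is outside the support of some $\chi_k$, then $W=W_{k-1}$ near $x$. Otherwise each $\chi_k$ equals 1 near $x$. In that case consider

$$W(z)-5H(z^1)=5\sum_k(\chi_k(z)-1)H_k(z^1).$$

For any $l$, the first $l$ terms vanish when $z$ is close to $x$. The rest is at most $5\|z-x\|\sum_{k>l}\varepsilon_kL(\chi_k)$ in absolute value. The sum is therefore $o(\|z-x\|)$, and $W$ is differentiable at $x$.

**The run of the method.** Let $f$ be given by (9) with $V=F+W$ and $\Phi$. The functions $f$ and $f_l$, for $l\ge k-1$, all agree near $E_1\cup\dots\cup E_{k-1}$. By (2) and induction on $k$, the method chooses the same $k$th set $E_k$ for all of them.

Let $x\in A_k$, so that $W=W_k$ near $x$. If $x\notin K$, Theorem 3.1(a) and (13) give $\|\nabla V(x)\|\ge4-1/2$. If $x\in K$, then $x\in K_{j-1}\setminus K_j$ for some $j\le k$. Hence $\chi_1(x)=\dots=\chi_j(x)=1$ and $P_j(x^1)=1$. Thus $\alpha_k(x)=5$ and $\partial_1V(x)\ge-1+5-1/2$. In both cases (10) applies, which proves (11). □

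## 5 Final remarks

The continuity of the gradient assumed in [12] cannot be removed for $n\ge2$ by changing the step lengths, the genetic operators or the way they are combined. For functions that are only differentiable, a deterministic method must be able to examine sets of full dimension. Random choices lower this requirement by exactly one. Thus a Gaussian mutation suffices on the line, a mutation followed by an exact line search suffices in the plane, and from dimension three on even exact line searches do not suffice.

The obstruction concerns the gradient test. It does not prevent a method from approaching the minimum value or the set of minimizers, as dense sampling does for any continuous function with bounded level sets. It also does not apply to relaxed notions of stationarity that average gradients over a neighborhood [9,17].

Our lower bounds measure the examined sets by their upper box dimension. Whether Hausdorff dimension can be used instead remains open.

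## References

1. Bubeck, S., Mikulincer, D.: How to trap a gradient flow. arXiv:2001.02968 (2020)
2. Buczolich, Z.: Solution to the gradient problem of C. E. Weil. Rev. Mat. Iberoam. **21**, 889–910 (2005)
3. Clarkson, J.A.: A property of derivatives. Bull. Amer. Math. Soc. **53**, 124–125 (1947)
4. Denjoy, A.: Sur une propriété des fonctions dérivées. Enseign. Math. **18**, 320–328 (1916)
5. Deville, R., Matheron, É.: Infinite games, Banach space geometry and the eikonal equation. Proc. Lond. Math. Soc. **95**, 49–68 (2007)
6. Holický, P., Malý, J., Weil, C.E., Zajíček, L.: A note on the gradient problem. Real Anal. Exchange **22**, 225–235 (1996/97)
7. Hollender, A., Zampetakis, M.: The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157 (2023)
8. Katznelson, Y., Stromberg, K.: Everywhere differentiable, nowhere monotone, functions. Amer. Math. Monthly **81**, 349–354 (1974)
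9. Kornowski, G.: The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780 (2026)
10. Kornowski, G.: The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837 (2026)
11. Kornowski, G., Shamir, O.: Oracle complexity in nonsmooth nonconvex optimization. arXiv:2104.06763 (2021)
12. La Cruz, W., Noguera, G.: Hybrid spectral gradient method for the unconstrained minimization problem. J. Glob. Optim. **44**, 193–212 (2009)
13. Malý, J., Zelený, M.: A note on Buczolich's solution of the Weil gradient problem: a construction based on an infinite game. Acta Math. Hungar. **113**, 145–158 (2006)
14. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
15. Zahorski, Z.: Sur la première dérivée. Trans. Amer. Math. Soc. **69**, 1–54 (1950)
16. Zelený, M.: The Denjoy–Clarkson property with respect to Hausdorff measures for the gradient mapping of functions of several variables. Ann. Inst. Fourier **58**, 405–428 (2008)
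17. Zhang, J., Lin, H., Jegelka, S., Sra, S., Jadbabaie, A.: Complexity of finding stationary points of nonconvex nonsmooth functions. In: Proceedings of the 37th International Conference on Machine Learning (2020)
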